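# Four-Cycles and the Square-Root Sparsity Barrier in Gaussian Graphical Regression with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian graphical regression, the precision matrix of $p$ variables has a constant diagonal and depends linearly on $q$ covariates. Existing root-$n$ confidence intervals require fewer than $\sqrt n$ nonzero effects. We show that the need for this condition depends on the shape of the graph. We assume independent, bounded, standardized covariates, a known graph of bounded degree, and a well-conditioned model with summable covariances outside a covariate set of probability $n^{-10}$. Let $s$ bound the number of covariates acting on one edge, and let $L=\log(npq)$. If the graph has no four-cycle, we construct an estimator that is root-$n$ consistent and asymptotically normal for every coefficient when $sL^5\le n^{1-\epsilon}$, for any fixed $\epsilon>0$. Longer cycles do not matter. If an edge lies on a four-cycle, the minimax rate for a covariate effect on it is $sL/n$ when $n^{1/2}\le sL\le n^{3/4}$ and $q\ge\max(p,n^3)$, even when the covariates are fair coins. The square-root barrier also returns when the graph is only known to be one of two paths.

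*Keywords:* graphical model with covariates, debiased inference, four-cycle, minimax rate, Wick formula.

## 1 Introduction

Gaussian graphical regression describes how a conditional independence graph changes with subject-level covariates. Zhang and Li (2023) introduced it to study genetic effects on gene co-expression, and Zhang and Li (2025) developed a multi-task estimator. Meng, Zhang and Li (2024) obtained confidence intervals by debiasing that estimator one node at a time. They relaxed the admissible number of nonzero coefficients from order $n^{1/6}$ to $n^{1/2}$, up to logarithms.

This condition counts coefficients and ignores their positions. The same papers also hold the diagonal of the precision matrix fixed, for tractability. We ask whether the graph affects how much sparsity inference requires. It does, and the fixed diagonal is the reason.

The square-root barrier is familiar from the debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). It is unavoidable in linear regression with unknown design covariance (Cai and Guo, 2017), and for a precision entry when the graph is unknown (Ren et al., 2015). In linear regression, a known design distribution permits nearly linear sparsity (Cai and Guo, 2017; Javanmard and Montanari, 2018). Those results do not apply here. The regressors are products of covariates and responses, so their distribution involves the unknown coefficients.

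There are two difficulties. First, effects too weak to be selected act together as a random perturbation of the edge weights. Since the model is nonlinear, this perturbation biases a debiased estimator at every order. Second, one observation per subject cannot reveal all moments of the perturbation. On a hexagon, for instance, the identity
$$(z_1z_2)(z_3z_4)(z_5z_6)=(z_2z_3)(z_4z_5)(z_6z_1)$$
makes the third derivatives of the likelihood linearly dependent.

We handle these in two steps. With a fixed diagonal and no four-cycle, fourth-order Hermite polynomials of the responses recover the covariance of the perturbation to leading order. With independent covariates, a Wick formula expresses the higher-order biases through second moments, so longer cycles cause no obstruction. Four-cycles hide part of the covariance itself, and we prove that no estimator can overcome this. For polynomially large $q\ge\max(p,n^3)$, the result is a dichotomy. All covariate effects on a known graph are root-$n$ estimable for every sparsity exponent below $1$ if the graph has no four-cycle, and only up to exponent $1/2$ otherwise.

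The closest methods use higher-order orthogonality. Mackey, Syrgkanis and Zadik (2018) reach sparsity $n^{2/3}$, up to a logarithm, in partially linear regression. Bonhomme, Jochmans and Weidner (2024) construct scores orthogonal to any order, but they assume the linear independence that fails above. We also borrow three ideas. Second-order scores detect random parameter variation (Chesher, 1984). Gaussian integration by parts reduces high-dimensional regressions to low-dimensional moment equations (Chen, Liu and Mukherjee, 2024). Differential identities among Gaussian densities slow down mixture estimation (Ho and Nguyen, 2016). Our upper bound needs a known graph and independent covariates, which Meng et al. (2024) do not assume. We prove that the first of these cannot be dropped.

Section 2 gives the model and a pilot estimator. Section 3 presents the new estimator and its limit distribution, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the supplement.

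## 2 The Preamble

Let $G=([p],E)$ be a graph with maximum degree at most $d$. Write $a\sim b$ if $ab\in E$, and put $\bar E=E\cup\{aa:a\in[p]\}$. A four-cycle may have chords. For $f=ab$ and a symmetric matrix $X$, write $X_f=X_{ab}$. The matrix $|X|$ is the entrywise absolute value, and $\|X\|_{\max}$ is its largest entry. Set
$$L=\log(npq),\qquad \lambda=\sqrt{L/n},\qquad \tau=\sqrt s\,\lambda ,$$
where $s\ge1$ is the sparsity level defined below. Constants $c,C$ depend only on $d$ and the fixed quantities $\phi,\epsilon$ introduced below. Limits are taken as $n\to\infty$, along arbitrary sequences of models satisfying the assumptions.

### 2.1 Gaussian graphical regression

We observe $n$ independent copies of $(u,z)\in\mathbb R^q\times\mathbb R^p$. As in Meng et al. (2024), the conditional mean is known and has been subtracted. With $u_0=1$, the model is
$$z\mid u\sim N\big(0,\Omega(u)^{-1}\big),\qquad \Omega(u)=\sum_{h=0}^q u_hB_h. \tag{1}$$
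The $B_h$ are symmetric and supported on $\bar E$, and $B_1,\dots,B_q$ have zero diagonal. Thus $\Omega_{aa}(u)=\sigma^{aa}$ is an unknown constant. The graph $G$ is a known list of candidate edges, some of which may have weight zero.

Our targets are the entries $B_{h,jk}$. The node-wise coefficients of the earlier papers are $\beta_{jkh}=-B_{h,jk}/\sigma^{jj}$.

### 2.2 Pilot estimation

Fix $\epsilon\in(0,1)$ and let $K=\lceil2/\epsilon\rceil$. Split the sample into $K+1$ folds of size $m=\lfloor n/(K+1)\rfloor$, with empirical means $\mathbb P_0,\dots,\mathbb P_K$. For each node $a$, put
$$X_a=\big(z_a,\ (u_hz_b)_{b\sim a,\,0\le h\le q}\big).$$
We estimate the vector $(\sigma^{aa},(B_{h,ab})_{b,h})$ by penalized score matching (Hyvärinen, 2005; Lin, Drton and Shojaie, 2016):
$$\hat\omega_a\in\arg\min_\omega\ \tfrac12\mathbb P_0\langle\omega,X_a\rangle^2-\omega_1+C_0\lambda\|\omega\|_1 . \tag{2}$$
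Here $C_0$ is a sufficiently large constant. Averaging the two estimates of each edge gives the pilot $\hat B=(\hat B_0,\dots,\hat B_q)$.

## 3 Kurtosis Adjusted Graphical Regression

Given a pilot $\hat B$, define
$$A=\sum_{h\ge0}u_h\hat B_h,\quad A^\circ=A-\hat B_0,\quad \Delta_h=B_h-\hat B_h,\quad D=\Omega(u)-A,\quad \xi=D-\Delta_0 .$$
The matrix $\xi$ is supported on $E$. For edges $ab,cd$, let $\nu=1$ if they are disjoint and $\nu=2$ otherwise. For a symmetric matrix $X$, put
$$\langle X\rangle_{ab,cd}=(X_{ab}X_{cd}+X_{ac}X_{bd}+X_{ad}X_{bc})/\nu .$$
With $y=Az$, our two statistics are
$$\psi=A-yy^\top,\qquad H_{ab,cd}=\langle\psi\rangle_{ab,cd}-2y_ay_by_cy_d/\nu .$$

**Proposition 1.** *Under (1), let $N=D-D\,\Omega(u)^{-1}D$. Then $\mathbb E(\psi\mid u)=N$ and $\mathbb E(H_{f,g}\mid u)=\langle N\rangle_{f,g}$. If $G$ has no four-cycle, then $\langle\xi\rangle_{f,g}=\xi_f\xi_g$ for all $f,g\in E$.*

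The usual one-step correction (compare Janková and van de Geer, 2015) is
$$\hat B^{\rm os}_{h,f}=\hat B_{h,f}+\mathbb P_1(u_h\psi_f).$$
Its bias comes from the nonlinear terms in
$$N=\sum_{k\ge1}D(-A^{-1}D)^{k-1}. \tag{3}$$
Let $R_f(A,D)$ collect the terms of $N_f$ with degrees $2,\dots,K$ in $D$. Let $R_{f,g}(A,D)$ collect the terms of $\langle N\rangle_{f,g}$ with degrees $3,\dots,K$. In both, set the diagonal of $D$ to zero, so that they are polynomials in $(D_f)_{f\in E}$.

We will express their means through two matrices indexed by edges:
$$V_{fg}=\sum_{h\ge1}\Delta_{h,f}\Delta_{h,g},\qquad \Lambda_{fg}=\sum_{h\ge1}\Delta_{h,f}\hat B_{h,g}.$$
Write $\partial_g=\partial/\partial A_g$. Define a linear operator on polynomials in $D$ by
$$\mathcal W_{\Lambda,V}\big[c(A)D_{f_1}\cdots D_{f_k}\big]=\sum_{\mu}\ \prod_{\{i,j\}\in\mu}V_{f_if_j}\prod_{i\text{ unmatched}}\Big(\sum_{g\in E}\Lambda_{f_ig}\partial_g\Big)c(A), \tag{4}$$
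where $\mu$ ranges over all partial matchings of $[k]$. This is the formula that Gaussian integration by parts would give if the covariates were Gaussian.

Put $\eta_t=Ln^{-1/2}+n^{-t\epsilon/4}$. Starting from the pilot (2), perform the following for $t=1,\dots,K$.

1. Set $\hat\Lambda=\hat V=0$. Repeat $K$ times the following two updates, in order, for all $f,g\in E$:
$$\hat V_{fg}\leftarrow\mathbb P_t\big[H_{f,g}-\mathcal W_{\hat\Lambda,\hat V}R_{f,g}\big],\qquad 
\hat\Lambda_{fg}\leftarrow\mathbb P_t\big[A^\circ_g\psi_f-\mathcal W_{\hat\Lambda,\hat V}(A^\circ_gR_f)\big].$$
2. For every coefficient not fixed at zero by the model, set
$$\tilde B_{h,f}=\hat B_{h,f}+\mathbb P_t\big[u_h(\psi_f-\mathcal W_{\hat\Lambda,\hat V}R_f)\big].$$
3. If $t<K$, replace $\hat B_{h,f}$ by its nearest point in $[\tilde B_{h,f}-\eta_{t+1},\tilde B_{h,f}+\eta_{t+1}]$.

We call the final $\tilde B$ the *kurtosis adjusted* estimator. It may be defined arbitrarily if a required minimizer or inverse does not exist. It does not use $s$ or the marginal covariate distributions. For fixed $\epsilon$, it runs in polynomial time.

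**Assumption 1.** The covariates $u_1,\dots,u_q$ are independent, with mean zero, variance one and $|u_h|\le\phi$.

**Assumption 2.** Model (1) holds for $u$ in a set $\mathcal U\subset[-\phi,\phi]^q$ with $\Pr(u\notin\mathcal U)\le n^{-10}$. There is a matrix $M$ with row sums at most $\phi$ such that, for every $v$ in the convex hull of $\mathcal U$,
$$\Omega(v)\succ0,\qquad\|\Omega(v)\|_{\max}\le\phi,\qquad|\Omega(v)^{-1}|\le M\ \text{ entrywise}.$$

**Assumption 3.** For every $f\in E$, $\ \sum_{h\ge1}\min(1,|B_{h,f}|/\lambda)\le s$.

Assumption 1 covers the standardized Bernoulli covariates in the simulations of Meng et al. (2024).

Assumption 2 leaves the law of $z$ arbitrary outside $\mathcal U$. We allow this negligible set because positive definiteness at every covariate value would itself impose a form of sparsity; Corollary 1 treats that case. The envelope $M$ exists if the entrywise suprema of $|\Omega(v)|$ form a uniformly diagonally dominant matrix. It also exists if the eigenvalues are bounded above and below and $G$ has bounded size or polynomial growth (Demko, Moss and Smith, 1984).

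Assumption 3 holds if at most $s$ covariates act on each edge. The total number of effects may be as large as $s|E|$.

**Theorem 1.** *Suppose that $G$ has no four-cycle, Assumptions 1–3 hold, and $sL^5\le n^{1-\epsilon}$. Then $\max_{h,f}|\tilde B_{h,f}-B_{h,f}|\le C\lambda$ with probability tending to one. For each $h$ and edge $jk$, and also for $h=0$ and $j=k$,*
$$\tilde B_{h,jk}-B_{h,jk}=\mathbb P_K\varphi+o_P(n^{-1/2}),\qquad \varphi=1_{\mathcal U}\Big\{u_h\psi_{jk}+\sum_{a\sim j,\ b\sim k}w_{ab}H_{ja,kb}\Big\}.$$
*Here $\psi$ and $H$ are evaluated at $A=\Omega(u)$, and $w_{ab}=\mathbb E[1_{\mathcal U}u_h(\Omega(u)^{-1})_{ab}]$. Moreover $\mathbb E\varphi=0$ and $c\le\mathbb E\varphi^2\le C$.*

*Let $\hat\varphi$ be the expression in braces, computed from the last pilot with $\hat w_{ab}=\mathbb P_K[u_h(A^{-1})_{ab}]$, and let $\hat v^2=\mathbb P_K\hat\varphi^2$. Then*
$$\sqrt m\,(\tilde B_{h,jk}-B_{h,jk})/\hat v\ \xrightarrow{d}\ N(0,1).$$

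The influence function is the usual one plus a local fourth-order term. All further corrections remove bias and contribute nothing to the limiting variance. An asymptotic $(1-\alpha)$ confidence interval is
$$\tilde B_{h,jk}\pm\Phi^{-1}(1-\alpha/2)\,\hat v/\sqrt m .$$
The diagonal is included in the theorem, so $\beta_{jkh}$ is also estimated at rate $n^{-1/2}$.

The theorem covers forests, cycles of any length other than four, the honeycomb lattice and the Petersen graph. On an arbitrary graph, the standard correction gives the following rate.

**Proposition 2.** *For any $G$ of maximum degree at most $d$, under Assumptions 1–3 and $\tau\to0$,*
$$\hat B^{\rm os}_{h,f}-B_{h,f}=O_P(n^{-1/2}+sL/n).$$

## 4 Lower Bounds for Four-Cycles and Unknown Graphs

Let $\mathcal P(G,s)$ be the models satisfying Assumptions 2–3 with $u$ uniform on $\{-1,1\}^q$. Say that $B_{1,e}$ *cannot be estimated faster than $r_n$* over a class if, for some $c>0$,
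$$\liminf_{n}\ \inf_{\hat\theta}\ \sup\ \Pr\big(|\hat\theta-B_{1,e}|\ge c\,r_n\big)\ge1/4 .$$

**Theorem 2.** *Let $\phi\ge5$, $s\ge2$, $q\ge\max(p,n^3)$ and $n^{1/2}\le sL\le n^{3/4}$.*

*(a) If $e$ lies on a four-cycle of $G$, then $B_{1,e}$ cannot be estimated faster than $sL/n$ over $\mathcal P(G,s)$.*

*(b) Let $G_1$ have edges $\{12,23,34\}$ and $G_2$ have edges $\{41,12,23\}$. Then $B_{1,34}$ cannot be estimated faster than $(sL)^{1/2}n^{-3/4}$ over $\mathcal P(G_1,s)\cup\mathcal P(G_2,s)$.*

Part (a) matches Proposition 2, so $sL/n$ is the minimax rate in this range. Both lower bounds are of larger order than $n^{-1/2}$ once $sL/\sqrt n\to\infty$. The classes increase with $s$, so root-$n$ estimation remains impossible for larger $s$.

The hard instances have $O(s)$ nonzero coefficients in total. Hence the exponent $1/2$ of Meng et al. (2024) cannot be raised when the graph is unknown, even for paths and fair coins.

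**Corollary 1.** *Let $u$ be uniform on $\{-1,1\}^q$, let Assumption 2 hold with $\mathcal U=\{-1,1\}^q$, and let $L\le n^{1/10}$. Make no sparsity assumption. If $G$ has no four-cycle, the conclusions of Theorem 1 hold with $\epsilon=1/25$. If $e$ lies on a four-cycle, $\phi\ge5$ and $q\ge\max(p,n^3)$, the minimax rate for $B_{1,e}$ is $\sqrt{L/n}$.*

## 5 Conclusions and Discussions

With independent covariates and a known graph, four-cycles determine whether root-$n$ inference on all coefficients needs square-root sparsity. A single four-cycle enforces the barrier. In the absence of four-cycles, every sparsity exponent below one is admissible, whatever other cycles are present.

Several questions remain. We have not found the threshold for an edge that lies on no four-cycle when the graph has four-cycles elsewhere. We have not treated dependent covariates, or the exact four-cycle rate beyond $sL=n^{3/4}$. The estimator is not claimed to be efficient. Its constants deteriorate as $\epsilon$ decreases, and its finite-sample behavior has not been studied.

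## Supplement

Throughout, $n$ is large. In Sections S1–S3 we may assume that $z\mid u\sim N(0,I)$ for $u\notin\mathcal U$, since this changes the law of the sample by at most $n^{-9}$ in total variation.

On $\mathcal U$, the eigenvalues of $\Omega(u)$ lie in $[1/\phi,(d+1)\phi]$. Assumption 1 gives $\mathbb E\Omega_f^4\le C(\mathbb E\Omega_f^2)^2$. Since $|\Omega_f|\le\phi$ on $\mathcal U$, the Paley–Zygmund inequality yields
$$\sum_{h\ge0}B_{h,f}^2=\mathbb E\Omega_f^2\le C. \tag{S1}$$

### S1 The pilot and Propositions 1–2

**Proof of Proposition 1.** Given $u$, the vector $y$ is centered Gaussian with covariance
$$(\Omega-D)\Omega^{-1}(\Omega-D)=A-N.$$
This proves the first identity. For the second, write
$$\nu H_{ab,cd}=y_ay_by_cy_d-\sum\nolimits_{6}A_{ab}y_cy_d+\sum\nolimits_3A_{ab}A_{cd},$$
where the sums run over the six ordered and three unordered pairings. Isserlis' formula gives the mean $\sum_3N_{ab}N_{cd}$.

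If $ab$ and $cd$ are disjoint, a nonzero product $\xi_{ac}\xi_{bd}$ or $\xi_{ad}\xi_{bc}$ would complete a four-cycle. If they meet, say $a=c$, then $\xi_{ac}=0$ and the two remaining products both equal $\xi_{ab}\xi_{cd}$. ∎

**Lemma 1.** *Under Assumptions 1–3 and $\tau\to0$, with probability tending to one the pilot (2) satisfies*
$$\sum_{h\ge0}\Delta_{h,f}^2\le C\tau^2,\qquad\sum_{h\ge0}|\Delta_{h,f}|\le Cs\lambda\qquad\text{for all }f\in\bar E. \tag{S2}$$

*Proof.* Fix a node $a$. Write $X=X_a$, let $\omega$ be the true vector, and put $\|v\|_n^2=\mathbb P_0\langle v,X\rangle^2$.

When all observed covariates lie in $\mathcal U$, the gradient at $\omega$ of the smooth part of (2) is
$$\mathbb P_0\big[1_{\mathcal U}\{X(\Omega(u)z)_a-e_1\}\big].$$
Its coordinates are averages of centered sub-exponential variables. By Bernstein's inequality, its maximum norm is at most $C_0\lambda/2$ for all nodes, with probability tending to one. The objective is then coercive, so a minimizer exists.

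Let $v=\hat\omega_a-\omega$. Let $J$ contain the diagonal coordinate, the coordinates with $h=0$, and those with $|\omega_i|>\lambda$. Then $|J|\le Cs$ and $\|\omega_{J^c}\|_1\le Cs\lambda$. Comparing objective values gives
$$\|v\|_n^2+C_0\lambda\|v\|_1\le4C_0\lambda(\|v_J\|_1+\|\omega_{J^c}\|_1)\le C(\tau\|v\|_2+\tau^2). \tag{S3}$$

For deterministic $v$, write $\langle v,X\rangle=\langle b(u),z\rangle$. Then $\mathbb E\|b(u)\|_2^2=\|v\|_2^2$ and $\mathbb E\|b(u)\|_2^4\le C\|v\|_2^4$. Conditional Gaussianity and Hölder's inequality give $\mathbb E|\langle v,X\rangle|\ge c\|v\|_2$.

Put $\zeta=\sup_{\|v\|_1\le1}|(\mathbb P_0-\mathbb E)|\langle v,X\rangle||$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $x>0$ and independent signs $\varepsilon$,
$$\mathbb Ee^{x\zeta}\le\mathbb E\exp(4x\|\mathbb P_0\varepsilon X\|_\infty)\le Cq\,e^{Cx^2/n}.$$
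The last step uses that the coordinates of $X$ are sub-Gaussian. Thus $\zeta\le C\lambda$ for all nodes with probability tending to one. On this event,
$$c\|v\|_2\le\|v\|_n+C\lambda\|v\|_1\qquad\text{for every }v.$$
Substituting (S3) and using $\tau\to0$ gives $\|v\|_2\le C\tau$. Then (S3) gives $\|v\|_1\le Cs\lambda$. ∎

**Proof of Proposition 2.** Condition on a pilot satisfying (S2). We have $\mathbb E(u_hD_f)=\Delta_{h,f}$. The entry $(D\Omega^{-1}D)_f$ is a sum of at most $(d+1)^2$ products of two entries of $D$, with bounded coefficients on $\mathcal U$. Proposition 1 therefore gives
$$\mathbb E[1_{\mathcal U}u_h\psi_f]=\Delta_{h,f}+O(\tau^2+n^{-5}).$$
The variance of $1_{\mathcal U}u_h\psi_f$ is bounded, so Chebyshev's inequality completes the proof. ∎

### S2 A Wick formula for independent covariates

Assume the conditions of Theorem 1. Put $\delta=n^{-\epsilon/2}/L$, so that $\tau\le\delta/L$ and $\delta^K\le n^{-1}$.

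Fix a pilot satisfying (S2) and $\max_{h,f}|\Delta_{h,f}|\le\eta$, where $Ln^{-1/2}\le\eta=o(1)$. In particular, $n^{-1}\le\eta\delta$. By (S1) and (S2),
$$\sum_h\hat B_{h,f}^2\le C,\qquad\|\Lambda\|_{\max}\le\delta,\qquad\|V\|_{\max}\le\delta^2 .$$

Define the convex set
$$\mathcal G^*=\{v\in\operatorname{conv}\mathcal U:\|D(v)\|_{\max}\le\delta\},$$
and let $\mathcal G=\mathcal G^*\cap\mathcal U$. On $\mathcal G^*$ we have $\|\xi\|_{\max}\le2\delta$. Hoeffding's inequality gives
$$\Pr(u\notin\mathcal G)\le n^{-10}+Cpe^{-cL^2}\le2n^{-10}.$$

Let $\mathcal A=A(\mathcal G^*)$. For a smooth function $c$ of $A$, put
$$\|c\|_j=\sum_{i=0}^j\ \sum_{g_1,\dots,g_i\in E}\ \sup_{\mathcal A}|\partial_{g_1}\cdots\partial_{g_i}c| .$$
For a polynomial $F$ in $D$, let $\|F\|$ be the sum of $\|c\|_{K+1}$ over its coefficients $c$.

**Lemma 2.** *Each of $R_f$, $A_g^\circ R_f$ and $R_{f,g}$ has $\|F\|\le C$. For $u\in\mathcal G$,*
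$$N_f=D_f+R_f(A,\xi)+O(\eta\delta),\qquad\langle N\rangle_{f,g}=\xi_f\xi_g+R_{f,g}(A,\xi)+O(\eta\delta).$$

*Proof.* Let $\Xi$ be the identity plus the adjacency matrix of $G$. The Neumann series gives, for all $A\in\mathcal A$,
$$|A^{-1}|\le M':=\sum_{j\ge0}(\delta M\Xi)^jM.$$
The row sums of $M'$ are at most $2\phi$. Also,
$$\partial_{ab}A^{-1}=-A^{-1}(e_ae_b^\top+e_be_a^\top)A^{-1}.$$

Take one term of (3), and sum the suprema of its coefficients' derivatives of a fixed order over all edge indices. The result is at most a constant times an entry of a product of boundedly many copies of $\Xi$ and $M'$. Such entries are bounded. Leibniz's rule extends the bound to products of two terms, and to multiplication by $A^\circ_g$, which is bounded on $\mathcal A$. This proves the first claim.

The $k$th term of (3) has entries at most $(C\delta)^k$. Replacing $D$ by $\xi$ changes them by at most $Ck\eta(C\delta)^{k-1}$. The expansions follow by summing, discarding degrees above $K$, and applying Proposition 1 to $\langle\xi\rangle_{f,g}$. ∎

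The next lemma uses approximate integration by parts, as in the cumulant expansions of Khorunzhy, Khoruzhenko and Pastur (1996). Its point is that only the error $\Delta$ needs small entries. The entries of $\hat B$ may be of constant size.

**Lemma 3.** *If $F$ has only terms of degrees $2,\dots,K$, then for every $0\le h\le q$,*
$$\Big|\mathbb E\big[1_{\mathcal G}\,u_h\{F(A,\xi)-(\mathcal W_{\Lambda,V}F)(A)\}\big]\Big|\le C\eta\delta\,\|F\| .$$

*Proof.* We show by induction on $k\ge1$ that the error for $c(A)D_{f_1}\cdots D_{f_k}$ is at most
$$C(\eta\delta^{k-1}+n^{-2})\|c\|_{k+1}. \tag{S4}$$
The error for $k=0$ is zero. Write $\nabla_i=\partial/\partial u_i$.

First let $Q$ be smooth on $\mathcal G^*$, and let $u'$ be $u$ with its $i$th coordinate resampled. Since $u_i$ is independent of $u'$, with mean zero and variance one,
$$\mathbb E\big[1_{\mathcal G}(u')\,u_i\{Q(u')+(u_i-u_i')\nabla_iQ(u')\}\big]=\mathbb E[1_{\mathcal G}\nabla_iQ].$$
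When both $u$ and $u'$ lie in $\mathcal G$, the segment between them lies in $\mathcal G^*$. Taylor's theorem therefore gives
$$\big|\mathbb E[1_{\mathcal G}(u_iQ-\nabla_iQ)]\big|\le C\sup|\nabla_i^2Q|+Cn^{-10}\sup(|Q|+|\nabla_iQ|), \tag{S5}$$
with suprema over $\mathcal G^*$.

Put $Q_0=c(A)\xi_{f_2}\cdots\xi_{f_k}$. Apply (S5) to $Q=u_hQ_0$, multiply by $\Delta_{i,f_1}$, and sum over $i\ge1$. The chain rule gives
$$\sum_i\Delta_{i,f_1}\nabla_iQ_0=\Big(\sum_g\Lambda_{f_1g}\partial_gc\Big)\prod_{j\ge2}\xi_{f_j}+\sum_{j\ge2}V_{f_1f_j}\,c\prod_{l\ne1,j}\xi_{f_l}. \tag{S6}$$
Three kinds of error remain.

- By Cauchy–Schwarz, the sums $\sum_i|\hat B_{i,g}\hat B_{i,g'}|$, $\sum_i|\hat B_{i,g}\Delta_{i,f}|$ and $\sum_i|\Delta_{i,f}\Delta_{i,f'}|$ are $O(1)$, $O(\delta)$ and $O(\delta^2)$, respectively. Hence $\sum_i\sup|\nabla_i^2Q_0|\le C\delta^{k-1}\|c\|_2$. These terms are multiplied by $|\Delta_{i,f_1}|\le\eta$.
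- The factor $u_h$ is differentiated only when $i=h$. This contributes at most $C\eta\sup(|Q_0|+|\nabla_hQ_0|)\le C\eta\delta^{k-1}\|c\|_1$.
- The last term of (S5) contributes at most $Cn^{-9}\|c\|_1$, by the $\ell_1$ bound in (S2).

The right side of (S6) is the recursion that (4) satisfies when index $1$ is left unmatched or is matched to $j$. We have $\|\sum_g\Lambda_{f_1g}\partial_gc\|_k\le\delta\|c\|_{k+1}$ and $|V_{f_1f_j}|\le\delta^2$, so the induction hypothesis gives (S4). Summing over the terms of $F$ proves the lemma. ∎

### S3 Proof of Theorem 1

**Step 1: the estimating equations at the true $(\Lambda,V)$.** Condition on a pilot as in Section S2, independent of fold $t$. Write $\mathcal W=\mathcal W_{\Lambda,V}$. By Assumption 1,
$$\mathbb E(u_hD_f)=\Delta_{h,f},\qquad\mathbb E(A_g^\circ D_f)=\Lambda_{fg},\qquad\mathbb E(\xi_f\xi_g)=V_{fg}.$$
Inserting $1_{\mathcal G}$ changes these by $O(n^{-5})$, by Cauchy–Schwarz. Proposition 1 and Lemmas 2–3 now give
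$$\begin{aligned}
\mathbb E\,1_{\mathcal G}\,u_h(\psi_f-\mathcal WR_f)&=\Delta_{h,f}+O(\eta\delta),\\
\mathbb E\,1_{\mathcal G}\{A_g^\circ\psi_f-\mathcal W(A_g^\circ R_f)\}&=\Lambda_{fg}+O(\eta\delta),\\
\mathbb E\,1_{\mathcal G}(H_{f,g}-\mathcal WR_{f,g})&=V_{fg}+O(\eta\delta).
\end{aligned}\tag{S7}$$

With probability tending to one, all covariates in the fold lie in $\mathcal G$. On $\mathcal G$ the terms involving $\mathcal W$ are bounded by $C\delta$. By Hoeffding's inequality, their empirical means deviate from their expectations by $O(\delta\lambda)$, uniformly.

The other terms are polynomials of degree at most four in conditionally Gaussian variables, with bounded coefficients and variances. Truncate these variables at $C\sqrt L$, which changes the means by $O(n^{-2})$. Bernstein's inequality and a union bound over $O(p^2q)$ statistics bound their deviations by
$$C(\lambda+L^3/n)\le C\lambda.$$
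So the empirical versions of (S7) hold with error $O(\lambda+\eta\delta)$, simultaneously, with probability tending to one.

**Step 2: the inner iteration.** By (4), a term of degree at least three in $D$ produces only monomials of degree at least two in $(\Lambda,V)$. A term of degree two produces one monomial linear in $V$ and monomials quadratic in $\Lambda$.

Suppose the current errors $e_V=\|\hat V-V\|_{\max}$ and $e_\Lambda=\|\hat\Lambda-\Lambda\|_{\max}$ are at most $\delta$, as they are initially. Lemma 2 and Step 1 give
$$e_V^{\rm new}\le C\{\lambda+\eta\delta+\delta(e_V+e_\Lambda)\},\qquad e_\Lambda^{\rm new}\le C\{\lambda+\eta\delta+e_V^{\rm new}+\delta e_\Lambda\}.$$
Both remain below $\delta$. After $K-1$ or more repetitions, both are at most $C(\lambda+\eta\delta+\delta^K)$. Applying the same bounds to the definition of $\tilde B$ yields
$$\max_{h,f}|\tilde B_{h,f}-B_{h,f}|\le C(\lambda+\eta\delta). \tag{S8}$$

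**Step 3: the outer iteration.** We claim that the pilot in round $t$ satisfies (S2) and has maximum error at most $2\eta_t$. For $t=1$, this is Lemma 1.

Given the claim for $t$, the right side of (S8) with $\eta=2\eta_t$ is at most $\eta_{t+1}$. Each clipping interval therefore contains the true coefficient. Projection onto such an interval cannot increase that coordinate's error, so (S2) is preserved. The new error is also at most the interval's length, $2\eta_{t+1}$. This proves the claim.

In the last round, $\eta_K\le2Ln^{-1/2}$. Thus $\eta\delta$ and $\lambda\delta$ are both $O(\gamma)$, where $\gamma=n^{-1/2-\epsilon/2}$. Now (S8) proves the uniform bound in the theorem.

**Step 4: linearization.** In the last round, Steps 1–2 give
$$\hat V_{fg}-V_{fg}=(\mathbb P_K-\mathbb E)[1_{\mathcal G}H_{f,g}]+O(\gamma).$$
The part of $\mathcal W_{\Lambda,V}R_{jk}$ that is linear in $(\Lambda,V)$ equals $-\sum_{a\sim j,\,b\sim k}(A^{-1})_{ab}V_{ja,kb}$. Substituting $(\hat\Lambda,\hat V)$ changes the remaining part by $O(\delta\lambda)$. Hence
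$$\tilde B_{h,jk}-B_{h,jk}=(\mathbb P_K-\mathbb E)[1_{\mathcal G}u_h\psi_{jk}]+\sum_{a\sim j,\,b\sim k}\hat w_{ab}(\hat V-V)_{ja,kb}+O(\gamma).$$
The sum has at most $d^2$ terms, and $\hat w_{ab}-w_{ab}=O_P(\delta)$. Replacing $(1_{\mathcal G},A)$ by $(1_{\mathcal U},\Omega(u))$ changes each statistic by $O(\delta)$ in $L^2$. It therefore changes each centered empirical mean by $O_P(\delta n^{-1/2})$. This proves the expansion.

At $A=\Omega(u)$, the statistics $\psi$ and $H$ are Hermite polynomials in $y$ of orders two and four. They are conditionally centered and uncorrelated. Moreover,
$$\operatorname{Var}(\psi_{jk}\mid u)=\sigma^{jj}\sigma^{kk}+\Omega_{jk}(u)^2\ge\phi^{-2}.$$
Thus $\mathbb E\varphi=0$ and $\mathbb E\varphi^2\ge c$. The fourth moment of $\varphi$ is bounded, and the approximations above give $\mathbb P_K(\hat\varphi-\varphi)^2=o_P(1)$. Lyapunov's theorem and Slutsky's lemma finish the proof. ∎

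### S4 Proofs of Theorem 2 and Corollary 1

In part (a), label the cycle $1,2,3,4$ with $e=34$. In both parts, make all other nodes independent standard normals.

For $x=(x_{12},x_{23},x_{34},x_{41})$, let $\pi_x$ be the centered Gaussian density on $\mathbb R^4$ whose precision matrix has unit diagonal and these edge weights. All matrices used below have off-diagonal absolute row sums at most $1/5$. Consequently, for $|\alpha|\le4$,
$$\pi_x(z)\ge ce^{-3|z|^2/5},\qquad|\partial_x^\alpha\pi_x(z)|\le C\,\Pi(z),\qquad \Pi(z)=(1+|z|)^8e^{-2|z|^2/5}. \tag{S9}$$
In particular, $\int\Pi^2e^{3|z|^2/5}\,dz<\infty$.

**Step 1: a differential identity.** Let $\Sigma$ be the covariance matrix of $\pi_x$. Then
$$\partial_{ab}\pi_x=(\Sigma_{ab}-z_az_b)\pi_x,\qquad\partial_{ab}\Sigma_{cd}=-\Sigma_{ca}\Sigma_{bd}-\Sigma_{cb}\Sigma_{ad}.$$
At $x^0=(u_1/10,0,0,0)$, the only nonzero off-diagonal covariance is $\Sigma_{12}=-10u_1/99$. Therefore
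$$\partial_{12}\partial_{34}\pi=(z_1z_2-\Sigma_{12})z_3z_4\,\pi,\qquad\partial_{23}\partial_{41}\pi=z_1z_2z_3z_4\,\pi .$$
Subtracting gives
$$(\partial_{12}\partial_{34}-\partial_{23}\partial_{41})\pi_{x^0}=-\tfrac{10}{99}u_1\,\partial_{34}\pi_{x^0}. \tag{S10}$$
So a change in the covariance of the edge weights can cancel an effect of $u_1$ on edge $34$.

**Step 2: two families of models.** Let $\ell=\lfloor s\rfloor-1$ and $r=\lfloor(q-1)/(3\ell)\rfloor$. Arrange covariates other than $u_1$ into disjoint blocks $U_{i,j}\in\{-1,1\}^3$, for $i\in[\ell]$ and $j\in[r]$. For $J\in[r]^\ell$, put
$$Y=\ell^{-1/2}\sum_iU_{i,J_i}.$$

Let $\rho=c_0\tau$, with $c_0>0$ small. In part (a), take $\rho'=\rho$ and $\kappa=1$. In part (b), take $\rho'=c_0n^{-1/4}\le\rho$ and $\kappa=0$. With $\theta=\frac{10}{99}\rho\rho'$, define
$$\begin{aligned}
x^{(1)}&=x^0+(\rho Y_1,\ \rho Y_2,\ \rho'Y_1+\theta u_1,\ \kappa\rho'Y_3),\\
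x^{(2)}&=x^0+(\rho Y_1,\ \rho Y_2,\ \kappa\rho'Y_3,\ \rho'Y_2).
\end{aligned}$$
The target $B_{1,34}$ equals $\theta$ in the first family and $0$ in the second. At most $s$ covariates act on each edge. When $\kappa=0$, the two families are supported on $G_1$ and $G_2$.

Take $\mathcal U=\{\rho\|Y\|_\infty\le1/30\}$. Since $\rho^2\le n^{-1/4}$, Hoeffding's inequality gives $\Pr(\mathcal U^c)\le n^{-10}$. Diagonal dominance verifies Assumption 2 with $\phi=5$. Outside $\mathcal U$, define the law of $z$ by replacing $Y$ with $0$. The vector $Y1_{\mathcal U}$ is symmetric, has bounded fourth moments, and has covariance $I+O(n^{-5})$.

**Step 3: the averaged densities are close.** Let $\bar\pi_i(z\mid u_1)$ be the density in family $i$ after averaging over the blocks. It does not depend on $J$. Expand to third order about $x^0$, using (S9), symmetry and $\theta\le\rho^2$. This gives
$$\bar\pi_1-\bar\pi_2=\Big\{\theta u_1\partial_{34}+\rho\rho'(\partial_{12}\partial_{34}-\partial_{23}\partial_{41})+\tfrac{(1-\kappa)\rho'^2}{2}(\partial_{34}^2-\partial_{41}^2)\Big\}\pi_{x^0}+O(\rho^4)\,\Pi .$$
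The first two terms cancel by (S10).

Let $Q_i$ be the law with uniform $u$ and $z\mid u\sim\bar\pi_i(\cdot\mid u_1)$. By (S9),
$$n\chi^2(Q_1,Q_2)\le Cn\{\rho^4+(1-\kappa)\rho'^2\}^2\le Cc_0^4 .$$
For small $c_0$, the total variation distance between $Q_1^n$ and $Q_2^n$ is at most $1/4$.

**Step 4: the active blocks cannot be found.** Fix $i$. Let $P_J$ be the model indexed by $J$ in family $i$, and put $Z_J=dP_J/dQ_i$. Under $Q_i$, the blocks are independent of $(u_1,z)$, and $\mathbb E(Z_J\mid u_1,z)=1$. The mean value theorem and (S9) give $\operatorname{Var}Z_J\le C\rho^2$.

Given $(u_1,z)$, the ratio $Z_J$ is a symmetric function of its $\ell$ independent blocks. Suppose that $J$ and $J'$ agree in $k$ positions. In the Hoeffding decomposition, the components of order $j\ge1$ shared by $Z_J$ and $Z_{J'}$ carry a fraction $\binom kj/\binom\ell j\le k/\ell$ of that order's variance. Hence
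$$\mathbb E(Z_JZ_{J'})\le1+C\rho^2k/\ell .$$

For independent uniform $J$ and $J'$, the overlap $k$ is Binomial$(\ell,1/r)$. Writing $\bar P_i=r^{-\ell}\sum_JP_J^n$, we obtain
$$1+\chi^2(\bar P_i,Q_i^n)\le\mathbb E\,e^{Cn\rho^2k/\ell}\le\exp\big(\ell r^{-1}e^{Cn\rho^2/\ell}\big)\le\exp\big(C\ell^2q^{Cc_0^2-1}\big).$$
Here we used $s\le3\ell$ and $L\le3\log q$. Since $\ell\le q^{1/4}$, the right side tends to one for small $c_0$.

Thus $\bar P_1$ and $\bar P_2$ are within total variation $1/4+o(1)$, while their targets differ by $\theta$. For large $n$, every estimator therefore errs by at least $\theta/2$, with probability at least $1/4$, under some model in the two families. Finally, $\theta\asymp sL/n$ in (a), and $\theta\asymp(sL)^{1/2}n^{-3/4}$ in (b). This proves Theorem 2. ∎

**Proof of Corollary 1.** Evaluate $\Omega_f$ at the two sign vectors $\pm(\operatorname{sign}B_{h,f})_{h\ge1}$, with either sign at zero entries. This gives $\sum_{h\ge1}|B_{h,f}|\le\phi$. So Assumption 3 holds with $s=\phi/\lambda$, and
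$$sL^5\le\phi n^{19/20}\le n^{24/25}.$$
Theorem 1 gives the first claim.

For the second claim, Proposition 2 gives the upper bound $O_P(\lambda)$. For the lower bound, use the construction for Theorem 2(a) with $s=1/\lambda$. Then $\rho\|Y\|_\infty\le c_0\le1/30$ for every $u$, so $\mathcal U$ is the whole cube, and $sL/n=\lambda$. ∎
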